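# Full Rank Is Not Enough for Self-Expressive Deep Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering groups data points according to the low-dimensional subspaces that contain them. Its deep variants learn an embedding together with coefficients that express each embedded point through the others. Haeffele, You and Vidal showed that under simple normalizations the optimal embedding degenerates, and later work added a log-determinant penalty that provably restores full rank. Here we show that for sparse self-expression no penalty or constraint on the covariance of the embedding removes the degeneracy. For $N\ge 2d$ points in dimension $d$, we determine all global minimizers for every such penalty and every regularization weight, with $\ell_1$ regularization and a range of elastic nets. The optimal affinity graph consists of at most $d$ pairs of duplicated points, and all other points are isolated. We also prove a stability bound that is independent of $N$ and $d$, solve the noiseless problem for every rank, and treat least-squares regularization and instance normalization.

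## 1 Introduction and Background

A point in a well-sampled linear subspace is a linear combination of other points in that subspace. Self-expressive methods use this fact to cluster the columns of $Z\in\mathbb R^{d\times N}$. For a weight $\lambda>0$, they minimize

$$F(Z,C)=\tfrac12\|Z-ZC\|_F^2+\lambda\,\theta(C) \tag{1}$$

over $C\in\mathbb R^{N\times N}$, and then partition the *affinity graph*, whose weight matrix is $\tfrac12(|C|+|C|^\top)$. We focus on the regularizers

$$\theta_\eta(C)=\|C\|_1+\eta\|C\|_F^2+\delta(\operatorname{diag}C=0),\qquad \eta\ge0 .$$

The case $\eta=0$ is Sparse Subspace Clustering (Elhamifar & Vidal, 2013), and $\eta>0$ is the elastic net (You et al., 2016). Other common choices are the nuclear norm (Liu et al., 2013) and the squared Frobenius norm (Lu et al., 2012).

### 1.1 Collapse in Self-Expressive Deep Subspace Clustering

In the deep version of this model (Ji et al., 2017), $Z$ is the output of a network trained jointly with $C$. Haeffele et al. (2021) studied expressive networks by treating $Z$ as a free variable, as we do here.

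They considered **Dataset Normalization**, $\|Z\|_F^2\ge\tau$, and **Channel Normalization**, in which every row has squared norm at least $\tau/d$. Their Theorem 1 reduces both problems to minimizing $\tfrac\tau2\sigma_{\min}^2(C-I)+\lambda\theta(C)$. Their Theorem 2 solves the case $\theta=\theta_0$ under the exact constraint $Z=ZC$: two points agree up to sign and the rest are zero. They also treated Schatten norms and **Instance Normalization** under the exact constraint.

Since these solutions can have rank one, a natural remedy is to force the rank up. The closest subsequent analysis that we know of is PRO-DSC (Meng et al., 2025), which uses **Log-Determinant Regularization**:

$$\min_{Z,C}\ \gamma F(Z,C)-\tfrac12\log\det(I+\alpha ZZ^\top)\quad\text{s.t.}\quad\|Z\|_F^2=N, \tag{2}$$

with $\alpha,\gamma>0$. For $d\le N$, their Theorem 2 gives full rank when

$$\gamma<\frac{1}{\|I-C\|_{\rm op}^2}\cdot\frac{\alpha^2}{\alpha+d/N}. \tag{3}$$

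Their Theorem 3 obtains a union of orthogonal subspaces under a further coherence condition on $(Z,C)$. They leave open when that condition holds, and they do not identify the joint minimizers.

Dataset Normalization, Channel Normalization and (2) are all instances of

$$\min_{Z,C}\ F(Z,C)+\Omega(ZZ^\top), \tag{4}$$

where $\Omega$ maps positive semidefinite $d\times d$ matrices to $\mathbb R\cup\{\infty\}$ and is finite somewhere. So are **Whitening**, $ZZ^\top=\tau I$, rank constraints, and all penalties on the singular values of $Z$. We call $ZZ^\top$ the covariance, and we assume nothing else about $\Omega$.

### 1.2 Paper Contributions

Our main result, Theorem 1, solves (4) for every $\Omega$ and every $\lambda$ when $\theta=\theta_\eta$, $\eta<2-\sqrt2$ and $N\ge2d$. It extends the explicit solution of Haeffele et al. (2021) from two normalizations to all covariance penalties, from the exact constraint to all weights, and from $\ell_1$ to elastic nets. It also controls approximate minimizers. For these regularizers it settles the structure of the minimizers of (2): the coefficient matrix is always block diagonal, but no block contains more than two points.

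We complement this with a sparsity bound valid for every $\eta$ (Proposition 1) and a solution of the noiseless problem without the assumption $N\ge2d$ (Theorem 2). We then treat dense regularizers (Proposition 2) and Instance Normalization (Theorem 3). All proofs are in Section 4.

**Notation.** $Z_j$ is the $j$th column of $Z$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is Euclidean, and $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the nuclear and operator norms. The indicator $\delta$ is $0$ when its condition holds and $\infty$ otherwise. $J_n$ is the $n\times n$ all-ones matrix, and $\operatorname{Diag}$ forms a block-diagonal matrix. Scalar functions act on symmetric matrices through their eigenvalues. A *matching* is a graph in which every vertex has at most one neighbor.

## 2 Theoretical Analysis

### 2.1 General Covariance Penalties

Consider first two copies of a vector of squared norm $g/2$, each representing the other with coefficient $c$. Their least possible cost is

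$$\varphi(g)=\min_{c\ge0}\left\{\tfrac g2(1-c)^2+2\lambda(c+\eta c^2)\right\},$$

which is attained at

$$c(g)=\begin{cases}0,& g\le2\lambda,\\[2pt] \dfrac{g-2\lambda}{g+4\lambda\eta},& g>2\lambda.\end{cases}$$

We call $(Z,C)$ **paired** if, for some $k\ge0$ and some signed permutation matrix $P$,

$$Z=\begin{bmatrix}z_1&z_1&\cdots&z_k&z_k&R\end{bmatrix}P,\qquad C=P^\top\operatorname{Diag}\left(\begin{bmatrix}0&c_1\\c_1&0\end{bmatrix},\dots,\begin{bmatrix}0&c_k\\c_k&0\end{bmatrix},0\right)P .$$

Here the $z_l$ are mutually orthogonal with $\|z_l\|^2>\lambda$, and $c_l=c(2\|z_l\|^2)$. The remaining columns satisfy $R^\top z_l=0$ for all $l$ and $\|R\|_{\rm op}^2\le2\lambda$. Thus $k\le d$ is the number of eigenvalues of $ZZ^\top$ above $2\lambda$.

**Theorem 1.** *Let $\theta=\theta_\eta$ with $0\le\eta<2-\sqrt2$, and put $\kappa=2-\sqrt2-\eta$.*

*(a) For all $N$, $d$, $Z$ and $C$,*

$$F(Z,C)\ge\operatorname{tr}\varphi(ZZ^\top),$$

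*with equality if and only if $(Z,C)$ is paired.*

*(b) Let $N\ge2d$. For any $\Omega$, $(Z,C)$ is a global minimizer of (4) if and only if it is paired and*

$$ZZ^\top\in\operatorname*{arg\,min}_{G\succeq0}\ \{\Omega(G)+\operatorname{tr}\varphi(G)\}. \tag{5}$$

*(c) Let $N\ge2d$, and suppose that the objective (4) at $(Z,C)$ is within $\varepsilon$ of its infimum. Then one can set to zero entries of $C$ of total absolute value at most $2\varepsilon/(\kappa\lambda)$ so that the affinity graph becomes a matching.*

The penalty therefore selects the covariance, and the self-expressive term then assigns each large eigenvalue to just two points. Whatever $\Omega$ is, at least $N-2d$ points have no neighbor in the affinity graph.

A reconstruction loss on $ZC$ does not help if the decoder can interpolate any $N$ distinct inputs. At a paired minimizer with $k\ge1$, an arbitrarily small off-diagonal change of $C$ separates the columns of $ZC$ along $z_1$. The infimum is thus unchanged, and part (c) applies to every near-minimizer of the autoencoder model.

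Some restriction on $\eta$ is necessary. Three equal points with $C=\frac12(J_3-I)$ cost $\lambda(3+3\eta/2)$, whereas $\varphi(g)\to2\lambda(1+\eta)$ as $g\to\infty$. Hence (a) fails for $\eta>2$. Even then, the number of edges stays bounded as $N$ grows.

**Proposition 1.** *Let $\theta=\theta_\eta$ with any $\eta\ge0$, and let $N\ge2d$. At every global minimizer of (4), $C$ has at most $64(1+\eta)^4d^4$ nonzero entries, regardless of $N$, $\lambda$ and $\Omega$.*

### 2.2 Normalization, Whitening and Log-Determinant Regularization

We now apply Theorem 1 to the schemes of Section 1.1.

**Corollary 1.** *Let $\theta=\theta_\eta$ with $0\le\eta<2-\sqrt2$, and let $N\ge2d$.*

*(i) Under Dataset or Channel Normalization with $\tau>2\lambda$, the minimizers are exactly the feasible paired solutions with $k=1$, $R=0$ and $\|z_1\|^2=\tau/2$.*

*(ii) Under Whitening with $\tau>2\lambda$, the minimizers are exactly the paired solutions with $k=d$, $R=0$ and $\|z_l\|^2=\tau/2$ for all $l$.*

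*(iii) Problem (2) has a minimizer, and all of its minimizers are paired. They all have $k=d$ and $R=0$ if*

$$\gamma\le\frac{\alpha}{1+2\alpha\lambda}-\frac{\alpha}{1+\alpha N/d}. \tag{6}$$

Part (i) shows that the two-point geometry of Haeffele et al. (2021) persists for all $\lambda<\tau/2$.

Unlike (3), condition (6) does not involve the unknown $C$. Its right side tends to $\alpha^2/(\alpha+d/N)$ as $\lambda\to0$, and $\|I-C\|_{\rm op}\ge1$ whenever $\operatorname{diag}C=0$. So any $(\alpha,\gamma)$ admitted by (3) satisfies (6) for small $\lambda$. The optimal embedding then has full rank, as Meng et al. (2025) predict, and yet exactly $N-2d$ of its points lie at the origin.

### 2.3 Embeddings of High Rank

If the rank exceeds $N/2$, there are too few points to give each direction its own pair. For exact self-expression we can determine what happens at every rank.

**Theorem 2.** *Let $G\succeq0$ have rank $r$ with $1\le r<N$. Put $m=N-r$ and write $N=qm+s$ with integers $q\ge1$ and $0\le s<m$. Then*

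$$\min\{\|C\|_1:\ \operatorname{diag}C=0,\ Z=ZC,\ ZZ^\top=G\}=q(q-1)m+2qs .$$

*The minimizers are exactly the pairs*

$$Z=\begin{bmatrix}Z^{(1)}&\cdots&Z^{(m)}\end{bmatrix}P,\qquad C=I-P^\top\operatorname{Diag}(J_{n_1},\dots,J_{n_m})P$$

*with $ZZ^\top=G$, where $P$ is a signed permutation matrix, $n_l\in\{q,q+1\}$, and the $n_l$ columns of $Z^{(l)}$ sum to zero.*

The affinity graph always has exactly $N-r$ components. Since $\sum_l(n_l-1)=r$, a component with $n_l$ points spans $n_l-1$ dimensions, the most that self-expression allows. For $r\le N/2$ the components are pairs and isolated zeros, and $r=1$ recovers the geometry in Theorem 2 of Haeffele et al. (2021). At higher ranks they are simplices of nearly equal size.

The proof rests on a sharp bound for matrices with unit diagonal and bounded rank (Lemma 3). For $r\le N/2$, the lower bound $2r$ follows from Theorem 3.1 of Glazyrin & Park (2020). Lavi (2026) has recently proved sharp inequalities with the same balanced extremal blocks, including a multiplicative counterpart of our bound. We therefore claim no priority for the $\ell_1$ inequality itself. We prove it directly, together with the equality case that Theorem 2 needs.

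### 2.4 Schatten and Least-Squares Regularization

Dense regularizers have a different weakness: they do not single out unions of subspaces.

**Proposition 2.** *(a) Let $\theta$ be a Schatten norm or a power of one, and let $(Z,C)$ minimize (4) with $r=\operatorname{rank}Z$ and $0<r<N$. Then $(ZQ,Q^\top CQ)$ is a minimizer for every orthogonal $Q$. For Haar-almost every $Q$, any $r$ columns of $ZQ$ are independent, and its columns cannot be split into two nonempty groups with independent spans.*

*(b) Let $\theta(C)=\|C\|_F^2+\delta(\operatorname{diag}C=0)$. For $G\succeq0$ of rank at most $N$, put $h=\operatorname{tr}\big(G(G+2\lambda I)^{-1}\big)$. Then*

$$\min_{ZZ^\top=G}\ \min_C F(Z,C)=\frac{\lambda Nh}{N-h},$$

*and a feasible $Z$ is optimal if and only if $Z_j^\top(G+2\lambda I)^{-1}Z_j=h/N$ for all $j$.*

Part (a) is a simple consequence of symmetry. It shows that with these regularizers and $d<N$, no choice of parameters in (2) forces a union of two or more orthogonal subspaces. By part (b), under Whitening every feasible embedding with columns of equal norm is optimal, for example $N$ equally spaced lines in the plane.

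### 2.5 Instance Normalization

Finally, one can combine a covariance penalty with a constraint on the norm of each point, so that no point can move to the origin.

**Theorem 3.** *Let $\theta=\theta_0$ and $\lambda<\tau$, and let $N\ge2d$ be even. Add to (4) the constraints $\|Z_j\|^2=\tau$, and assume that $\Omega$ is finite at some matrix of trace $N\tau$. A feasible pair $(Z,C)$ with $\operatorname{diag}C=0$ is a global minimizer if and only if:*

1. *$ZZ^\top$ minimizes $\Omega$ over $\{G\succeq0:\operatorname{tr}G=N\tau\}$;*
2. *$\|C_j\|_1=1-\lambda/\tau$ for all $j$, and $Z_i=\operatorname{sgn}(C_{ij})Z_j$ whenever $C_{ij}\ne0$.*

The duplication found in Theorem 4 of Haeffele et al. (2021) thus survives every covariance penalty. Each component of the affinity graph is a single point up to sign. With the log-determinant penalty, $Z=[B\ B]$ is optimal for every $B$ with columns of squared norm $\tau$ and $BB^\top=\frac{N\tau}{2d}I$.

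## 3 Conclusions

We have shown that the degeneracy of sparse self-expressive models is not caused by low rank alone, since it persists under every penalty on the covariance. Our results concern global and near-global minimizers with freely chosen $Z$ and $C$. They do not cover training dynamics, or restricted parameterizations such as the Sinkhorn layer in the implementation of PRO-DSC, and so they do not contradict its empirical results.

Two cases remain open. We do not know the exact minimizers for $\eta\ge2-\sqrt2$. For $N<2d$ and $\lambda>0$, we know them only for covariances that admit a paired solution.

## 4 Proofs of Results in Main Paper

Write $\rho_1(S)\ge\dots\ge\rho_N(S)$ for the eigenvalues of a real symmetric matrix $S$. We use three standard facts about real symmetric $S$ and $T$ (see Bhatia, 1997).

- **Trace inequality:** $\langle S,T\rangle\le\sum_i\rho_i(S)\rho_i(T)$.
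- **Lidskii's inequality:** $\sum_i|\rho_i(S)-\rho_i(T)|\le\|S-T\|_*$.
- **Schur–Horn:** $Q^\top SQ$ has constant diagonal for some orthogonal $Q$.

We also use the optimality conditions in $C$. If $\theta=\theta_\eta$ and $C$ minimizes $F(Z,\cdot)$, then for $i\ne j$

$$\langle Z_i,Z_j-ZC_j\rangle\ \begin{cases}=\lambda\operatorname{sgn}(C_{ij})(1+2\eta|C_{ij}|),&C_{ij}\ne0,\\ \in[-\lambda,\lambda],&C_{ij}=0.\end{cases} \tag{7}$$

### 4.1 Proof of Theorem 1

We first prove two lemmas. For a symmetric matrix $S$ with zero diagonal, put

$$\Delta(S)=\sum_j\big(\|S_j\|_1-\|S_j\|_\infty\big).$$

This vanishes exactly when the graph of $S$ is a matching. Define $\psi(x)=0$ for $x<0$, and for $x\ge0$ let

$$\psi(x)=\max_{0\le c\le1}\{(2+4\eta c)x-2\eta c^2\}=\begin{cases}2x+2\eta x^2,&x\le1,\\2x+\eta(4x-2),&x\ge1.\end{cases}$$

**Lemma 1.** *Every symmetric $S$ with zero diagonal satisfies*

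$$\theta_\eta(S)\ge\operatorname{tr}\psi(S)+\kappa\Delta(S).$$

*Proof.* For $0\le b\le a$, convexity in $b$ gives $\sqrt{a^2+b^2}\le a+(\sqrt2-1)b$. Adding the entries of a vector $x$ one at a time, starting with the largest in absolute value, we get

$$\|x\|\le\|x\|_\infty+(\sqrt2-1)(\|x\|_1-\|x\|_\infty).$$

Since $S=\sum_jS_je_j^\top$, it follows that

$$\|S\|_*\le\sum_j\|S_j\|\le\|S\|_1-(2-\sqrt2)\Delta(S). \tag{8}$$

Next, order the edges of the graph of $S$ by decreasing $|S_{ij}|$, breaking ties arbitrarily. Let each non-isolated vertex select its first incident edge. The last edge of any cycle is selected by neither endpoint, so the selected edges form a forest.

Let $B$ be the symmetric matrix that agrees with $S$ on this forest and vanishes elsewhere. Each column of $S-B$ omits a largest entry of the corresponding column of $S$. Therefore $\|S-B\|_*\le\|S-B\|_1\le\Delta(S)$. A forest is bipartite, so the spectrum of $B$ is symmetric about zero.

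Let $\chi$ be the odd function equal to $x^2$ on $[0,1]$ and to $2x-1$ on $[1,\infty)$. Since $0\le\chi'\le2$, the function $f(x)=\chi(x)-x$ is odd and $1$-Lipschitz. Using $\operatorname{tr}S=0$, $\operatorname{tr}f(B)=0$ and Lidskii's inequality, we obtain

$$\operatorname{tr}\chi(S)=\operatorname{tr}f(S)-\operatorname{tr}f(B)\le\|S-B\|_*\le\Delta(S). \tag{9}$$

Finally,

$$\psi(x)\le x+|x|+\eta x^2+\eta\chi(x)$$

for all real $x$. Indeed, the two sides agree on $[-1,1]$, and elsewhere the right side is larger by $\eta(|x|-1)^2$. Summing over the eigenvalues of $S$ and applying (8) and (9) gives

$$\operatorname{tr}\psi(S)\le\|S\|_1+\eta\|S\|_F^2-\kappa\Delta(S).\qquad\square$$

**Lemma 2.** *Let $\operatorname{diag}C=0$, and put $G=ZZ^\top$, $K=c(G)$ and $A=\frac12(|C|+|C|^\top)$, with absolute values taken entrywise. Then*

$$F(Z,C)\ge\operatorname{tr}\varphi(G)+\tfrac12\|ZC-KZ\|_F^2+\lambda\kappa\Delta(A).$$

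*Proof.* Let $g_1\ge\dots\ge g_r$ be the positive eigenvalues of $G$. Put $c_l=c(g_l)\in[0,1)$ and $t_l=g_l(1-c_l)$. Then

$$t_l=g_l\le2\lambda\quad\text{if }c_l=0,\qquad t_l=\lambda(2+4\eta c_l)\quad\text{if }c_l>0. \tag{10}$$

In particular $t_1\ge\dots\ge t_r>0$. By the definition of $\psi$, we have $t_lx\le\lambda\psi(x)+2\lambda\eta c_l^2$ for every real $x$.

Put $Y=(I-K)Z$ and $W=Z^\top Y$. The matrix $W$ is symmetric, and its nonzero eigenvalues are the $t_l$. Expanding the square gives

$$\tfrac12\|Z-ZC\|_F^2=\tfrac12\|ZC-KZ\|_F^2+\operatorname{tr}W-\tfrac12\|Y\|_F^2-\langle W,C\rangle. \tag{11}$$

Let $S=\frac12(C+C^\top)$. The trace inequality, the bound $\psi\ge0$ and Lemma 1 give

$$\langle W,C\rangle=\langle W,S\rangle\le\sum_{l\le r}t_l\rho_l(S)\le\lambda\theta_\eta(S)-\lambda\kappa\Delta(S)+2\lambda\eta\sum_lc_l^2. \tag{12}$$

We have $\|Y\|_F^2=\sum_lg_l(1-c_l)^2$, and (10) gives

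$$t_l-\tfrac12g_l(1-c_l)^2-2\lambda\eta c_l^2=\tfrac12g_l(1-c_l)^2+t_lc_l-2\lambda\eta c_l^2=\varphi(g_l).$$

Substituting (12) into (11) therefore yields

$$F(Z,C)\ge\operatorname{tr}\varphi(G)+\tfrac12\|ZC-KZ\|_F^2+\lambda\big[\theta_\eta(C)-\theta_\eta(S)+\kappa\Delta(S)\big].$$

Put $D=\|A\|_1-\|S\|_1\ge0$. Since $\|C\|_1=\|A\|_1$ and $\|C\|_F\ge\|S\|_F$, we have $\theta_\eta(C)-\theta_\eta(S)\ge D$. Since $A_{ij}\ge|S_{ij}|$, we have $\Delta(A)\le\Delta(S)+D$. As $\kappa<1$, the bracket is at least $\kappa\Delta(A)$. $\square$

*Proof of part (a).* Lemma 2 gives the inequality. In a paired solution, the $l$th pair costs $\varphi(2\|z_l\|^2)$, and the other columns cost $\frac12\|R\|_F^2=\operatorname{tr}\varphi(RR^\top)$. By orthogonality these costs sum to $\operatorname{tr}\varphi(ZZ^\top)$.

Conversely, suppose that equality holds. By Lemma 2, the affinity graph is a matching and $ZC=KZ$. Also $C$ minimizes $F(Z,\cdot)$, so (7) applies.

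Take an edge $\{i,j\}$ and put $a=C_{ij}$ and $b=C_{ji}$. Replacing $(Z,C)$ by $(ZP,P^\top CP)$ for a signed permutation $P$ changes neither $F$ nor $G$. We may therefore assume $a>0$ and $a\ge|b|$. Columns $j$ and $i$ of $ZC=KZ$ read

$$KZ_j=aZ_i,\qquad KZ_i=bZ_j .$$

By (7), $Z_i\ne0$. Symmetry of $K$ gives $a\|Z_i\|^2=b\|Z_j\|^2$, so $b>0$. Moreover,

$$K(\sqrt a\,Z_i-\sqrt b\,Z_j)=-\sqrt{ab}\,(\sqrt a\,Z_i-\sqrt b\,Z_j).$$

As $K\succeq0$, we conclude that $\sqrt a\,Z_i=\sqrt b\,Z_j$. Both columns are thus positive multiples of a unit vector $u$ with $Ku=cu$, where $c=\sqrt{ab}\in(0,a]$.

The function $c(\cdot)$ is injective on $(2\lambda,\infty)$. Hence $Gu=gu$ for the unique $g>2\lambda$ with $c(g)=c$, and in particular $c<1$. By (7) and (10),

$$(1-c)\|Z_i\|\|Z_j\|=\lambda(1+2\eta a)\ge\lambda(1+2\eta c)=\tfrac g2(1-c).$$

It follows that

$$g\le2\|Z_i\|\|Z_j\|\le\|Z_i\|^2+\|Z_j\|^2\le\sum_n\langle u,Z_n\rangle^2=g .$$

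Equality holds throughout. So $Z_i=Z_j=\sqrt{g/2}\,u$ and $a=b=c(g)$, and every other column is orthogonal to $u$.

Let $R$ collect the unmatched columns. The corresponding columns of $C$ vanish, so $KR=0$. The range of $R$ thus lies in the sum of the eigenspaces of $G$ with eigenvalues at most $2\lambda$. Since $RR^\top\preceq G$, we get $\|R\|_{\rm op}^2\le2\lambda$. Hence $(Z,C)$ is paired.

*Proof of part (b).* Let $G=\sum_{l\le d}g_lu_lu_l^\top$ be an eigendecomposition of any $G\succeq0$. Take two columns $\sqrt{g_l/2}\,u_l$ for each $g_l>2\lambda$, and one column $\sqrt{g_l}\,u_l$ for each other $l$. This uses at most $2d\le N$ columns. Padding with zeros gives a paired solution with covariance $G$.

By (a), the minimum of $F$ at covariance $G$ is therefore $\operatorname{tr}\varphi(G)$, and it is attained exactly at the paired solutions. Adding $\Omega(G)$ and minimizing over $G$ proves (b). It also shows that the objectives in (4) and (5) have the same infimum.

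*Proof of part (c).* The equality of the two infima and Lemma 2 give $\Delta(A)\le\varepsilon/(\kappa\lambda)$. Let each non-isolated vertex select a heaviest incident edge of $A$. The edges selected by both endpoints form a matching. Every other edge $\{i,j\}$ contributes $A_{ij}$ to $\Delta(A)$ at least once. Deleting it removes $|C_{ij}|+|C_{ji}|=2A_{ij}$, so the total removed is at most $2\Delta(A)$. $\square$

### 4.2 Proof of Proposition 1

A minimizer $(Z,C)$ of (4) minimizes $F$ among all pairs with the same covariance. Rescaling $Z$ by $\lambda^{-1/2}$, we may assume $\lambda=1$. Put

$$b=2(1+\eta)d,\qquad a=\|C\|_1,\qquad E=Z-ZC,\qquad W=Z^\top E .$$

Placing each eigendirection of the covariance on two equal columns with coefficients $1$ costs at most $b$. Hence

$$a+\eta\|C\|_F^2+\tfrac12\|E\|_F^2\le b .$$

We first bound the entries of $W$. Since $b\ge2$ and $\eta\le b/2$, (7) gives $|W_{ij}|\le1+2\sqrt{\eta b}\le2b$ for $i\ne j$. It also gives

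$$W_{jj}=\|E_j\|^2+\sum_iC_{ij}W_{ij}=\|E_j\|^2+\|C_j\|_1+2\eta\|C_j\|^2\in[0,2b].$$

Next, the derivative of $F(Ze^{tH},C)$ at $t=0$ vanishes for every skew-symmetric $H$. This says that

$$M=W(I-C)^\top=(Z^\top Z)(I-C)(I-C)^\top$$

is symmetric. It is then a product of commuting positive semidefinite matrices, so $M\succeq0$ and $\|M\|_F\le\operatorname{tr}M=\|E\|_F^2$.

Combining $W=WC^\top+M$ with $W=C^\top W+E^\top E$ gives

$$W=C^\top WC^\top+(C^\top M+E^\top E).$$

The first term has $\ell_1$ norm at most $a^2\|W\|_\infty\le2b^3$. The second has Frobenius norm at most

$$(1+a)\|E\|_F^2\le2(1+a)(b-a)\le\tfrac12(1+b)^2 .$$

Let $n$ be the number of nonzero entries of $C$. By (7), $|W_{ij}|\ge1$ at each of them. Summing over these entries and applying Cauchy–Schwarz,

$$n\le2b^3+\tfrac12\sqrt n\,(1+b)^2\le2b^3+\tfrac n2+\tfrac18(1+b)^4 .$$

As $b\ge2$, we obtain $n\le4b^3+\frac14(1+b)^4\le4b^4=64(1+\eta)^4d^4$. $\square$

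### 4.3 Proof of Corollary 1

We have $\varphi(0)=0$ and $\varphi'(g)=\frac12(1-c(g))^2$. Thus $\varphi$ is strictly increasing and concave, and it is strictly concave beyond $2\lambda$.

(i) Every feasible $G$ has $T=\operatorname{tr}G\ge\tau>2\lambda$, and $\varphi(g)>g\varphi(T)/T$ for $0<g<T$. Hence $\operatorname{tr}\varphi(G)\ge\varphi(T)\ge\varphi(\tau)$, with equality throughout exactly when $G$ has rank one and trace $\tau$. The matrix $\frac\tau dJ_d$ has these properties and is feasible for both schemes. Now apply Theorem 1(b).

(ii) This is Theorem 1(b) with $G=\tau I$.

(iii) Problem (5) minimizes $\sum_lf(g_l)$ over the simplex $g_l\ge0$, $\sum_lg_l=N$, where $f(g)=\gamma\varphi(g)-\frac12\log(1+\alpha g)$. A minimizer exists by compactness, and Theorem 1(b) gives the first claim.

Assume (6), which forces $2\lambda<N/d$. Suppose that a minimizer $g_1\ge\dots\ge g_d$ has $g_d\le2\lambda$. Since $g_1\ge N/d$,

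$$2f'(g_d)\le\gamma-\frac\alpha{1+2\alpha\lambda}\le-\frac\alpha{1+\alpha N/d}\le-\frac\alpha{1+\alpha g_1}<2f'(g_1).$$

Moving a small amount from $g_1$ to $g_d$ then lowers the objective, a contradiction. So $k=d$, and $R=0$ because its columns are orthogonal to $z_1,\dots,z_d$. $\square$

### 4.4 Proof of Theorem 2

We need only the case $p=1$ of the following lemma, but the proof is the same for general $p$.

**Lemma 3.** *Let $N=qm+s$ with $q\ge1$ and $0\le s<m$, and let $0<p\le2q/(q+1)$. Every real $N\times N$ matrix $A$ with unit diagonal and rank at most $m$ satisfies*

$$\sum_{i,j}|A_{ij}|^p\ge(2q+1)N-q(q+1)m .$$

*Equality holds if and only if $A=P^\top\operatorname{Diag}(J_{n_1},\dots,J_{n_m})P$ for a signed permutation matrix $P$ and sizes $n_l\in\{q,q+1\}$.*

Applied to Gram matrices, the lemma shows that repeated orthonormal bases minimize the $p$-frame energy for a range of $p$ that tends to $(0,2)$ as $q\to\infty$, uniformly in the dimension. This is one part of Conjecture 5.1 of Glazyrin & Park (2020).

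Step 1 below combines matrix balancing (Osborne, 1960) with a replacement argument in the spirit of Zykov's proof of Turán's theorem. Step 2 is a form of the estimate in Lemma 2.2 of Glazyrin & Park (2020), which builds on Bukh & Cox (2020).

*Proof.* The stated matrices attain the bound, because $n^2=(2q+1)n-q(q+1)$ for $n\in\{q,q+1\}$. The feasible set is closed and the objective is coercive, so a minimizer exists. Let $A$ be any minimizer.

*Step 1: all entries lie in $[-1,1]$.* Put $a_j=\sum_i|A_{ij}|^p$ and $b_j=\sum_i|A_{ji}|^p$. For $t>0$, multiplying row $j$ by $t^{1/p}$ and column $j$ by $t^{-1/p}$ preserves feasibility. Hence $t(b_j-1)+(a_j-1)/t$ is minimal at $t=1$, which gives $a_j=b_j$.

Suppose that $i\ne j$ and $A_{ij}\ne0$. Replacing column $i$ by column $j$ divided by $A_{ij}$ preserves feasibility, so $a_i\le a_j/|A_{ij}|^p$. Replacing instead row $j$ by row $i$ divided by $A_{ij}$ gives $b_j\le b_i/|A_{ij}|^p$. Multiplying these inequalities and using $a_i=b_i$ and $a_j=b_j$ shows that $|A_{ij}|\le1$.

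*Step 2: the rank bound.* Let $\Pi$ be the orthogonal projector onto the range of $A$, and put $w_j=\|A_j\|^2$. By Cauchy–Schwarz, $1=\langle\Pi e_j,A_j\rangle^2\le\Pi_{jj}w_j$. Hence

$$\sum_j1/w_j\le\operatorname{tr}\Pi\le m. \tag{13}$$

*Step 3: a bound for each column.* We claim that

$$a_j+q(q+1)/w_j\ge2q+1, \tag{14}$$

and that equality forces $A_j\in\{0,\pm1\}^N$ and $w_j\in\{q,q+1\}$.

By Step 1 and $p<2$, we have $a_j\ge w_j$, with equality only if $A_j\in\{0,\pm1\}^N$. If $w_j\notin(q,q+1)$, the claim follows from

$$w_j+\frac{q(q+1)}{w_j}-(2q+1)=\frac{(w_j-q)(w_j-q-1)}{w_j}\ge0 .$$

Otherwise $w_j=q+u^2$ with $0<u<1$. The concave function $\sum_iy_i^{p/2}$ attains its minimum over $\{y\in[0,1]^N:\sum_iy_i=w_j\}$ at a vertex, and a vertex has at most one fractional coordinate. Thus $a_j\ge q+u^p$. The left side of (14) minus the right side is therefore at least

$$u^p-\frac{(q+1)u^2}{q+u^2}.$$

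This is strictly positive, because the AM–GM inequality gives $q+u^2>(q+1)u^{2/(q+1)}\ge(q+1)u^{2-p}$.

*Step 4: conclusion.* Summing (14) and using (13) proves the bound. As the bound is attained, our minimizer has equality in (13) and in every instance of (14). So $A$ has rank $m$, its entries lie in $\{0,\pm1\}$, and $\Pi e_j=A_j/w_j$.

If $A_{ij}\ne0$, symmetry of $\Pi$ gives $A_{ji}=A_{ij}$ and $w_i=w_j$. Then

$$\|\Pi(e_i-A_{ij}e_j)\|^2=\Pi_{ii}+\Pi_{jj}-2A_{ij}\Pi_{ij}=0,$$

so $A_i=A_{ij}A_j$. The relation $A_{ij}\ne0$ is therefore an equivalence relation, and on each class $A$ equals $\sigma\sigma^\top$ for a sign vector $\sigma$. There are $\operatorname{rank}A=m$ classes, and the class of $j$ has size $w_j\in\{q,q+1\}$. $\square$

*Proof of Theorem 2.* For feasible $(Z,C)$, the matrix $A=I-C$ has unit diagonal. Since $ZA=0$, its rank is at most $N-r=m$. Lemma 3 with $p=1$ gives

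$$\|C\|_1=\|A\|_1-N\ge2qN-q(q+1)m=q(q-1)m+2qs,$$

with equality exactly for the stated matrices $C$. For these, $ZA=0$ says that the columns of each $Z^{(l)}$ sum to zero.

It remains to show that such a $Z$ exists. Write $G=LL^\top$ with $L\in\mathbb R^{d\times r}$, and let the columns of $V\in\mathbb R^{N\times r}$ be an orthonormal basis of the kernel of the symmetric matrix $A$. Then $Z=LV^\top$ satisfies $ZZ^\top=G$ and $ZA=0$. $\square$

### 4.5 Proof of Proposition 2

(a) The map $(Z,C)\mapsto(ZQ,Q^\top CQ)$ preserves every term of (4). For Haar-distributed $Q$, the row space of $ZQ$ is distributed as that of an $r\times N$ Gaussian matrix. So almost surely any $r$ columns are independent. Two nonempty groups of sizes $n_1+n_2=N$ then have spans whose dimensions sum to $\min(n_1,r)+\min(n_2,r)>r$. These spans cannot be independent.

(b) Put $h_j=Z_j^\top(G+2\lambda I)^{-1}Z_j$ and $T=Z^\top Z+2\lambda I$. Then $\sum_jh_j=h$, and the Woodbury identity gives $(T^{-1})_{jj}=(1-h_j)/(2\lambda)>0$.

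With $x=e_j-C_j$, column $j$ costs $\frac12x^\top Tx-\lambda$, subject to $x_j=1$. Its minimum cost is

$$\frac1{2(T^{-1})_{jj}}-\lambda=\frac{\lambda h_j}{1-h_j}.$$

This is strictly convex in $h_j$, so Jensen's inequality gives the lower bound and its equality condition. By Schur–Horn applied to $Z^\top(G+2\lambda I)^{-1}Z$, the condition holds for $ZQ$ with a suitable orthogonal $Q$. $\square$

### 4.6 Proof of Theorem 3

When $\|Z_j\|^2=\tau$ for all $j$ and $\operatorname{diag}C=0$, expanding the square gives

$$F(Z,C)=N\Big(\lambda-\frac{\lambda^2}{2\tau}\Big)+\frac12\Big\|ZC-\Big(1-\frac\lambda\tau\Big)Z\Big\|_F^2+\lambda\sum_{i\ne j}\Big(|C_{ij}|-\frac{C_{ij}\langle Z_i,Z_j\rangle}\tau\Big).$$

By Cauchy–Schwarz the last sum is nonnegative, and it vanishes exactly when $C_{ij}\ne0$ implies $Z_i=\operatorname{sgn}(C_{ij})Z_j$. In that case $ZC_j=\|C_j\|_1Z_j$. Hence $F\ge N(\lambda-\lambda^2/(2\tau))$, with equality exactly under condition 2.

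This value is attained at every covariance $G\succeq0$ of trace $N\tau$. Since $N/2\ge d$, we can choose $B\in\mathbb R^{d\times N/2}$ with $BB^\top=G/2$. By Schur–Horn, we may multiply $B$ on the right by an orthogonal matrix so that all of its columns have squared norm $\tau$. Then

$$Z=\begin{bmatrix}B&B\end{bmatrix},\qquad C=\Big(1-\frac\lambda\tau\Big)\begin{bmatrix}0&I\\I&0\end{bmatrix}$$

satisfy $ZZ^\top=G$ and condition 2.

The minimum of $F$ is therefore the same at every feasible covariance. A feasible pair is optimal exactly when it attains this minimum and its covariance minimizes $\Omega$. $\square$
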